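# A Short Proof and a Correction of the Dominance Bound for k-Medians over Grid-Based Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract** Chong *et al.* summarize a data stream by one weighted 1-median per grid cell, and bound the loss from clustering this sketch in terms of its dominance. In this paper, we reduce the analysis to one inequality about one Lipschitz function. Let $C^*$ be the optimal $k$-medians cost of $n$ points in a metric space, and let $\Delta$ be the diameter of an optimal set of medians. If the representatives are exact 1-medians and the sketch is $(1-\epsilon)$-dominant for that set, then every $\lambda$-approximate solution of the sketch costs at most $(2\lambda+1)C^*+(\lambda+1)\epsilon\Delta n$ on the data. For $\epsilon=0$, this is their first theorem in full. Their second theorem omits the factor $\lambda+1$, and we show that it is false as printed, already on the real line. Examples in the maximum norm show that neither of our coefficients can be lowered in general, and that no procedure reading only the sketch can guarantee the printed bound.

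**Keywords** data streams, $k$-medians, grid-based sketch, dominance, approximation

## 1 Introduction

Streams of network packets, transactions and sensor readings are often too large to store. To cluster such a stream, one keeps a small weighted sketch and runs an off-line algorithm on it when an answer is needed. The question is how much is lost by clustering the sketch instead of the data.

In this paper, we consider this question for the grid-based sketch of Chong *et al.* [1]. Earlier algorithms build their sketches by repeated clustering [2, 3] or from coresets [4]. The sketch in [1] simply replaces each grid cell by its 1-median. It is called $(1-\epsilon)$-dominant if all but an $\epsilon$ fraction of the points have the same nearest optimal median as the plurality of their cell. Theorem 1 of [1] turns a $\lambda$-approximation on a 1-dominant sketch into a $(2\lambda+1)$-approximation on the data. Theorem 2 of [1] asserts that, for general $\epsilon$, the cost grows by at most $\epsilon\Delta n$ more.

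The proof in [1] follows the pattern of Guha *et al.* [2]. It transfers the computed solution from the sketch to the data, transfers the optimal solution in the opposite direction, and joins the two estimates through an optimum of the sketch. A further argument treats $\epsilon>0$. We observe that one transfer is enough if it is applied to a weighted *difference* of the two costs. The ingredients are still the triangle inequality and the optimality of the representatives, but the intermediate estimates disappear.

Our contributions are as follows.

- We prove Theorem 1 of [1], and a corrected Theorem 2 with additive term $(\lambda+1)\epsilon\Delta n$, from a single chain of three inequalities. The proof holds for any partition of the data in any metric space, with exact 1-medians as representatives.

- We show that the correction is necessary. For every $\lambda\geqslant1$, the printed Theorem 2 fails on the real line with $k=2$, even if the sketch is clustered exactly. Thus we do not prove that statement, and it cannot be proved.

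- We show that, in the maximum norm, both coefficients of the corrected bound are best possible ($k=2$, two dimensions), and that no other way of computing medians from the sketch guarantees the printed bound ($k=3$, four dimensions).

Section 2 defines the problem. Section 3 describes the sketch and contains the whole proof. Section 4 gives the lower bounds, on which the proof does not depend. Section 5 discusses related work, and Section 6 concludes.

## 2 Problem Definition

Let $T$ be the finite multiset of the $n$ points received so far, in a metric space with distance $d$. A *solution* is a nonempty set $M$ of at most $k$ points of the space, called *medians*. They need not belong to $T$.

**Definition 1.** *The distance from a point $y$ to $M$ is $d(y,M)=\min_{m\in M}d(y,m)$, and the cost of $M$ is $C_M(T)=\sum_{t\in T}d(t,M)$.*

We fix a solution $M^*$ of minimum cost. We write $C^*=C_{M^*}(T)$, and let $\Delta$ be the largest distance between two medians of $M^*$.

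## 3 Grid-Based Sketch and Its Approximation

In this section, we recall the sketch and the notion of dominance from [1], and prove the approximation bounds.

### 3.1 Grid-Based Sketch

A regular grid splits $T$ into nonempty *cells*. In this section, any other partition would do as well. The *representative* $x^r$ of a cell $x$ is a 1-median of $x$, that is, a point $y$ of the space minimizing $\sum_{t\in x}d(t,y)$. The *sketch* $\widetilde T$ contains each $x^r$ with weight $|x|$, so that $C_M(\widetilde T)=\sum_x|x|\,d(x^r,M)$.

The off-line algorithm returns a *$\lambda$-approximate solution* $M'$ of the sketch, where $\lambda\geqslant1$. As in [1], this means that

$$C_{M'}(\widetilde T)\leqslant\lambda\,C_M(\widetilde T)\quad\text{for every solution }M. \tag{1}$$

### 3.2 Dominance

For each cell $x$, let $m_x\in M^*$ be a median that is nearest to as many points of $x$ as possible. Call $t\in x$ *stray* if $m_x$ is not one of its nearest medians in $M^*$. The sketch is *$(1-\epsilon)$-dominant* if at most $\epsilon n$ points are stray. This is the definition in [1], with ties resolved in favor of $m_x$. Any other rule for ties only makes the hypothesis stronger.

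Consider the function

$$h(y)=d(y,M')-\lambda\,d(y,M^*).$$

The distance to a set is 1-Lipschitz, so $h$ is $(\lambda+1)$-Lipschitz. By (1), $\sum_x|x|\,h(x^r)\leqslant0$. Since each $x^r$ is a 1-median of its cell, we obtain

$$
\begin{aligned}
C_{M'}(T)-\lambda C^*=\sum_{t\in T}h(t)
&\leqslant\sum_x\sum_{t\in x}\bigl(h(t)-h(x^r)\bigr)\\
&\leqslant(\lambda+1)\sum_x\sum_{t\in x}d(t,x^r)\\
&\leqslant(\lambda+1)\sum_x\sum_{t\in x}d(t,m_x).
\end{aligned}\tag{2}
$$

Both theorems can be read off from (2).

**Theorem 1.** *If the sketch is 1-dominant, then every $\lambda$-approximate solution $M'$ of the sketch satisfies $C_{M'}(T)\leqslant(2\lambda+1)C^*$.*

*Proof.* No point is stray, so the last double sum in (2) equals $C^*$. □

**Theorem 2.** *If the sketch is $(1-\epsilon)$-dominant, then every $\lambda$-approximate solution $M'$ of the sketch satisfies*

$$C_{M'}(T)\leqslant(2\lambda+1)C^*+(\lambda+1)\,\epsilon\Delta n. \tag{3}$$

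*Proof.* A stray point $t\in x$ has $d(t,m_x)\leqslant d(t,M^*)+\Delta$, and every other point has $d(t,m_x)=d(t,M^*)$. So the last double sum in (2) is at most $C^*+\epsilon\Delta n$. □

When $C^*>0$, the approximation ratio is therefore at most $2\lambda+1+(\lambda+1)\epsilon\Delta/\overline{C}$, where $\overline C=C^*/n$. In particular, the ratio $2\lambda+1+\epsilon\Delta/\overline C$ printed in [1] does hold for sketches that are $(1-\epsilon/(\lambda+1))$-dominant.

## 4 Tightness of the Approximation

Multiplied by $C^*$, the ratio printed in Theorem 2 of [1] says that a $(1-\epsilon)$-dominant sketch gives

$$C_{M'}(T)\leqslant(2\lambda+1)C^*+\epsilon\Delta n. \tag{4}$$

The derivation of (4) pays for each stray point once. However, stray points also displace the representatives, and so they raise the cost that the off-line algorithm approximates. In this section, we show that this effect cannot be avoided.

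All the examples use regular grids. We position each grid as convenient, which amounts to translating the data, and we take $\epsilon n$ to be the number of stray points. We repeatedly use one observation: two points served by the same median together cost at least their distance. Hence, on any $k+1$ points, a solution pays at least their smallest pairwise distance.

### 4.1 A Counterexample on the Line

**Proposition 1.** *For every $\lambda\geqslant1$, there is a data set on the real line, with $k=2$, for which $M^*$ and the representatives are unique and every optimal solution $M'$ of the sketch violates (4).*

*Proof.* Take an integer $s>6\lambda+3$, and let $T$ be the following multiset.

| Point | $-s$ | $1-s$ | $0$ | $s-1$ | $s$ |
|---|---|---|---|---|---|
| Copies | $2s$ | $s$ | $1$ | $s$ | $2s$ |

Use the grid that has $[\frac12-s,\,s-\frac12)$ as a cell. The unique 1-median of this cell is $0$. So the sketch consists of $-s,0,s$ with weights $2s,\,2s+1,\,2s$.

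From $T$, remove one triple $(-s,0,s)$ and $s$ quadruples $(-s,1-s,s-1,s)$. Any solution pays at least $s$ on the triple. It pays at least $2$ on each quadruple, because either each median serves two of the points or one median serves at least three. The total $3s$ is attained by $\{-s,s\}$. No other solution attains it, since the remaining copies of $\pm s$ must cost nothing. Thus $C^*=3s$, $\Delta=2s$ and $\epsilon n=s$.

The sketch splits into $2s$ triples $(-s,0,s)$ and one more copy of $0$. Its optimal cost is therefore $2s^2$, and an optimal solution must contain $0$. Hence its optimal solutions are $\{0,s\}$ and $\{-s,0\}$. On $T$, each of them costs

$$2s\cdot s+s(s-1)+s=3s^2>(2\lambda+1)\,3s+2s^2,$$

and the last expression is the right side of (4). □

**Example 1.** For $\lambda=1$ and $s=10$, the data set has 61 points and $C^*=30$. Clustering the sketch exactly gives cost $300$, whereas (4) promises $290$.

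### 4.2 Optimality of the Coefficients

In the plane with the maximum norm, let

$$a=(-1,0),\quad p=(0,1),\quad b=(1,0),\quad q=(0,-1).$$

In this cyclic order, neighbors are at distance 1 and opposite points are at distance 2. Two medians pay at least 2 on these four points: either an opposite pair shares a median, or each median serves a pair of neighbors.

**Proposition 2.** *Fix $\lambda\geqslant1$, and let $k=2$ in the plane with the maximum norm. Suppose that $C_{M'}(T)\leqslant c_1C^*+c_2\,\epsilon\Delta n$ holds for every data set and grid, and for every admissible choice of $M^*$, of the representatives and of the $\lambda$-approximate solution $M'$. Then $c_1\geqslant2\lambda+1$ and $c_2\geqslant\lambda+1$.*

*Proof.* By approximating $\lambda$ from below, we may assume that it is rational. Choose a positive integer $W$ such that $N=2\lambda W$ is an integer. Let $V\in\{0,W\}$ and $0<\delta<\frac12$, and put $a_\pm=(\delta-1,\pm\delta)$ and $b_\pm=(1-\delta,\pm\delta)$. Let $T$ be the following multiset.

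| Points | $a,\ b$ | $a_+,\ a_-$ | $b_+,\ b_-$ | $p,\ q$ |
|---|---|---|---|---|
| Copies of each | $N$ | $W$ | $V$ | $W-V$ |

Use the grid of width $2-\delta$ with a vertex at $(1-\delta/2,\,0)$. One cell contains $a_+,b_+,p$, another contains $a_-,b_-,q$, and $a$ and $b$ lie in two further cells.

In the first cell, pair the $W$ copies of $a_+$ with the other $W$ points. The point $p$ minimizes the total distance to each pair, so we may take it as the representative. Likewise, $q$ represents the second cell. The sketch gives weight $N\geqslant2W$ to each of $a,b$ and weight $2W$ to each of $p,q$. It contains $2W$ disjoint quadruples $(a,p,b,q)$, so every solution costs at least $4W$ on it. Hence $M'=\{p,q\}$, which costs $2N=4\lambda W$, satisfies (1).

The data set contains, disjointly, $W-V$ quadruples $(a,p,b,q)$, $W$ triples $(a_+,a_-,b)$ and $V$ triples $(b_+,b_-,a)$. Each triple costs at least $2\delta$. So every solution costs at least $2(W-V)+2\delta(W+V)$, and $M^*=\{a,b\}$ attains this value. The stray points are the $2V$ copies of $b_\pm$, and $\Delta=2$. As $\delta\to0$, we have

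$$C^*\to2(W-V),\qquad\epsilon\Delta n=4V,$$

$$C_{M'}(T)=2N+2(1-\delta)(W+V)\to(4\lambda+2)W+2V.$$

Taking $V=0$ gives $c_1\geqslant2\lambda+1$, and taking $V=W$ gives $c_2\geqslant\lambda+1$. □

### 4.3 Other Ways of Using the Sketch

One might read Theorem 2 of [1] more weakly, as saying that *some* procedure obtains (4) from the sketch. This also fails.

**Proposition 3.** *For every $\lambda\geqslant1$, there are four data sets in $\mathbb R^4$ with the maximum norm, with $k=3$, that have the same uniquely determined sketch and such that every solution violates (4) on at least one of them.*

*Proof.* Take an integer $s>8\lambda+5$, and let $\delta=1/(4s)$. Write $z_0,z_1,z_2,z_3$ for $a,p,b,q$, with indices modulo 4. Let $u_0,\dots,u_3$ be the four points $(\pm\delta,\pm\delta)$, and put $z_j^i=(z_j,u_i)$ and $y_j=z_j^j$. In the grid of width 4 with a vertex at $(2,2,0,0)$, two of the points $z^i_j$ share a cell exactly when their superscripts agree.

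The data set $T_i$ has $2s+1$ copies of $y_j$ for each $j\neq i$. In cell $i$, it has one copy of $y_i$ and $s$ copies of each of $z^i_{i-1}$ and $z^i_{i+1}$. The total distance from this cell to a point $y$ is at least $2s+d(y,y_i)$, with equality at $y=y_i$. So $y_i$ is its unique 1-median. All four data sets therefore have the sketch $y_0,\dots,y_3$, each point with weight $2s+1$.

Let $M^*=\{y_j:j\neq i\}$. Split $T_i$ into $2s+1$ quadruples, each made of the three points of $M^*$ and one point of cell $i$. On each quadruple, $M^*$ pays exactly the smallest pairwise distance, which is $1$ or $2\delta$. So $M^*$ is optimal, with $C^*=1+4s\delta=2$, $\Delta=2$ and $\epsilon n=s$. The right side of (4) is thus $2s+4\lambda+2$.

Now let $M$ be any solution, and put $e_j=d(y_j,M)$. Two of the points $y_j$ share a nearest median. If they are neighbors, their values of $e$ sum to at least 1. If they are opposite, one of these values is at least 1. In either case, there are neighboring indices $j,j'$ with $e_j+e_{j'}\geqslant1$ and $e_j\geqslant\frac12$. Let $i$ be the other neighbor of $j$. Counting only the copies of $y_j$, $y_{j'}$ and $z_j^i$ in $T_i$, we get

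$$C_M(T_i)\geqslant2s(e_j+e_{j'})+s(e_j-2\delta)\geqslant\frac{5s-1}{2}>2s+4\lambda+2.\qquad\square$$

## 5 Related Work

The sketch, the notion of dominance and Theorem 1 are due to Chong *et al.* [1]. So is the idea of charging $\Delta$ to each stray point. Carrying that charge through their inequality (10), with its coefficient $1+\lambda$, also yields (3). Our results concern the sketch analyzed in Section 3 of [1], not the streaming heuristics of its Section 4, which use cell means and merge sparse cells.

Guha *et al.* [2] compare the data and a weighted summary in both directions by the triangle inequality. This has become the standard argument; see Feldman and Langberg [5, Section 15.1] and Guha, Li and Zhang [6, Theorem 2.1]. Inequality (2) is a condensed form of it. Cormode and McGregor [7] cluster uncertain points by replacing each distribution with its 1-median, and obtain the same factor $2\lambda+1$. Their distributions play the role of cells.

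Bounding the change in the sum of a Lipschitz function by the distance that the points move is the easy direction of Kantorovich–Rubinstein duality. The connection between clustering and transport distances goes back to Pollard [8], and Claici, Genevay and Solomon [9] use the duality to analyze coresets. We apply this idea once, to the function $h$, rather than to each cost separately.

We know of no earlier counterexample to (4).

## 6 Conclusion

In this paper, we obtained the dominance bounds for sketches of exact 1-medians from one Lipschitz inequality. Theorem 1 of [1] holds as stated, while Theorem 2 of [1] needs the factor $\lambda+1$ in its additive term. With that factor, both coefficients are optimal over general metric spaces. Our examples do not determine the best coefficients for the Euclidean norm.
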